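# The price of knowing how a changing network computes

Claude

*Autonomous unpublished manuscript*

**A network need not stay the same while it is audited: it may keep training, carry state between queries or react to being tested. He et al. [1] showed that certifying a claim about a fixed mechanism at a small error level $\alpha$ takes $\log(1/\alpha)/D^*$ trials, where $D^*$ is the information distance to the falsifying mechanisms. Their theorem assumes fixed outcome laws, finitely many actions, finitely many outcomes and full support. Here we remove all four assumptions. We allow countably many actions and Polish outcome spaces, and ask that the falsifying set be compact, which is no restriction for finite outcomes. A system that may change its mechanism before every trial, within a compact convex range and knowing the whole past, costs as much as the most expensive fixed mechanism in that range. One certificate attains this price for all ranges at once, and keeps its error level when a falsifying system is equally free to change. For finite designs we also determine which budgets $x\log(1/\alpha)+y\log(1/\beta)$ can be guaranteed with probability $1-\beta$. These too are the same for changing systems as for fixed ones.**

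The usual model of an experiment gives each action one outcome law, which holds for every trial. Optimal designs rely on this twice. They estimate the mechanism from early trials to decide how to spend later ones, and they pool all trials into one likelihood. A system that changes can defeat the first step and invalidate the second.

Within the usual model, the first-order cost of evidence is known. Building on sequential design and best-arm identification [2, 3], He et al. [1] proved that a claim is certifiable precisely when $D^*>0$, and that a tracking design pays the optimal price without knowing the mechanism. Degenne and Serré [4] have since found the optimal rate for general outcome spaces, still with fixed laws and finitely many actions. The exact results that we know for adversarial or contaminated laws concern either two known convex hypotheses or a single stream of data [5–9]. A claim about mechanism typically has several actions, a nonconvex falsifying set and an unknown true mechanism.

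Here we price such claims for systems that adapt to the experiment. The answer is given by the same information distance, but attaining it takes a different experiment. We exhibit a system with a finite price on which the tracking certificate of [1] has infinite expected cost.

## Results

### One currency for fixed and changing systems

A mechanism $\theta$ assigns an outcome law $\theta_a$ to each action $a$. Let $H$ be the compact set of mechanisms that falsify the claim. A *range* $U$ is a compact convex set of mechanisms. Before each trial the system picks a mechanism from its range, using everything that has happened so far. Put

$$
D^*(\theta)=\sup_v\ \min_{\lambda\in H}\ \sum_a v_a\,\mathrm{KL}(\theta_a\|\lambda_a),\qquad D^*(U)=\min_{\theta\in U}D^*(\theta), \tag{1}
$$

where $v$ runs over finitely supported probability vectors on the actions.

Theorem 1 makes three statements. If $D^*(U)=0$, the system can prevent certification. Otherwise it can force an expected cost of $\log(1/\alpha)/D^*(U)$. As $\alpha\to0$, it cannot force more on one particular certificate, which depends on $H$ alone.

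That certificate has level $\alpha$ against every system whose range lies in $H$. The lower bound applies even to certificates that know $U$ and are valid only for fixed mechanisms. Protection against change therefore costs nothing to first order. Taking $U=\{\theta\}$ in a finite design recovers the criterion and the price of [1].

When $H$ is not convex, the best allocation depends on the mechanism. A system could then display one mechanism while the experimenter estimates and another while the experimenter acts. Our design keeps reservoirs of observations already made, and chooses which of them to *count* after seeing their contents. New trials replace what has been counted. A convexity inequality shows that the evidence collected is never less than the evidence counted, whatever the outcomes.

### Access: what the system can see

In this model the system does not see the coin that selects the current action. A system that does see the action is the special case of a product range $U=\prod_aU_a$, since it can prepare a response to every action.

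Contamination is an example. Let the outcome spaces be compact, and let $\mathcal Q$ be the set of all mechanisms. Suppose that each outcome is replaced, with probability $\varepsilon<1$, by one of an adversary's choosing. Theorem 1 gives the exact price, with range $(1-\varepsilon)\theta+\varepsilon\mathcal Q$ and falsifying set $(1-\varepsilon)H+\varepsilon\mathcal Q$.

### Logic: a witness that moves

Consider the claim that one of $m$ candidate circuits succeeds with probability above $c$. At every trial let one candidate succeed with probability $h>c$ and the others with probability $\ell\le c$, and let the system decide which. The claim is then true at every instant. It can be certified exactly when the average $\bar\mu=\ell+(h-\ell)/m$ exceeds $c$, and its price is $\log(1/\alpha)/\mathrm{kl}(\bar\mu,c)$. Every deterministic design fails on this system. The randomized tracking design of [1] can fail too (Proposition 6).

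The construction also chooses among several answers (Corollary 5). For best-arm identification it gives one procedure that is asymptotically optimal at every fixed instance and remains correct under any adaptive drift that preserves the best arm.

### Budgets: two risks, one inequality

An auditor may want to finish within $x\log(1/\alpha)+y\log(1/\beta)$ trials with probability $1-\beta$, for every $\beta$, with coefficients that depend on the range. For finite designs, Theorem 7 decides which lists of such promises $(U,x,y)$ can be kept together. For every mechanism $q$ there must be one allocation $v$ with

$$
\sum_a v_a\{x\,\mathrm{KL}(q_a\|\lambda_a)+y\,\mathrm{KL}(q_a\|\theta_a)\}\ \ge\ 1 \tag{2}
$$

for all promises, all $\theta\in U$ and all $\lambda\in H$ for which the divergences are finite. The condition is necessary for fixed mechanisms and sufficient against changing ones. With one action and two simple hypotheses, it describes the tangents to Hoeffding's error curve [10].

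## Discussion

Several ingredients are borrowed. Stored averages, and the convexity inequality that goes with them, come from the delayed optimal tracking of Komiyama, Tsuchiya and Honda [11]. They used them for fixed-budget identification with fixed laws. Here the stores are attached to randomized actions, and the inequality is applied to distances from convex sets.

That an adaptive adversary gains nothing between two convex hypotheses is known for one stream [5, 6, 8] and for finite channels [7]; see [12] for composite channel discrimination. Weak compactness of the null was used by Ram and Ramdas [13]. Meeting many constraints at once is Blackwell's approachability [14], and adapting to an unknown restriction on the opponent is its opportunistic form [15]. Vijayan [16] applied approachability to fixed-budget active testing. Error exponents for two known channels are due to Hayashi [17]. Exponential tails for best-arm stopping times, up to logarithmic factors, are due to Balagopalan et al. [18].

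This paper adds the exact price when the falsifying set is arbitrary, the range is unknown and both sides adapt, together with the exact set of linear budget guarantees.

The results are of first order. The constants in the remainders may be large, and we make no claim about computation. Theorem 7 treats guarantees that hold for all $\beta$, and does not give the least budget for a single pair $(\alpha,\beta)$. For infinite outcome spaces, closedness of $H$ cannot replace compactness, even with fixed laws [4, Counterexample 4.17]. Convexity of ranges reflects the fact that a system switching at random between two mechanisms imitates their mixture.

## Methods

Write $L=\log(1/\alpha)$ and $K_n(\theta,\lambda)=\sum_an_a\mathrm{KL}(\theta_a\|\lambda_a)$ for a nonnegative vector $n$, with $0\cdot\infty=0$. The divergence between Bernoulli laws is written $\mathrm{kl}$. The proofs use the following standard facts.

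### Divergence and change of measure

On a Polish space, KL is jointly convex and jointly lower semicontinuous for weak convergence. It does not increase under a Markov kernel. Along increasing $\sigma$-fields it increases to its value on the $\sigma$-field that they generate [19].

Run a design until a bounded stopping time $\sigma$, and let $n_a$ be the expected number of uses of $a$ under a fixed mechanism $q$. By the chain rule, the laws of the record under $q$ and $\theta$ have divergence $K_n(q,\theta)$. The Donsker–Varadhan inequality then gives, for $\gamma>0$,

$$
\gamma\,\mathbb E_q\sigma\le K_n(q,\theta)+\log\mathbb E_\theta e^{\gamma\sigma}. \tag{3}
$$

If $\mathbb E_q\tau<\infty$ and $\Pr_\lambda(\tau<\infty)\le\alpha$, data processing at $\sigma=\tau\wedge B$, with $B\to\infty$, gives

$$
K_n(q,\lambda)\ge L \tag{4}
$$

for the expected counts $n$ up to $\tau$ [20].

### Minimax, separation and rounding

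*Minimax.* A continuous concave–convex function on a product of compact convex sets has a saddle point [21].

*Separation.* Suppose that every finite convex combination of members of $\mathcal C\subset\mathbb R^m$ has a coordinate at least $r$. Then some probability vector $w$ has $\langle w,z\rangle\ge r$ for all $z\in\mathcal C$. To see this, separate the convex hull of $\mathcal C$ from $(-\infty,r)^m$.

*Rounding.* Given a probability vector $v$ on $A$ actions and an integer $N>A$, there is a probability vector $v'$ with $Nv'$ integral and $v'\ge(1-A/N)v$. Round $(N-A)v$ upwards and place the remaining units anywhere.

---

# Supplementary Information

## Supplementary Note 1: Systems, strategies and certificates

**Mechanisms.** The set of actions is finite or countable. Action $a$ has a Polish outcome space $Y_a$. The space $\mathcal Q$ of mechanisms $\theta=(\theta_a)$ carries the product of the weak topologies. The falsifying set $H\subset\mathcal Q$ is nonempty and compact. An *allocation* is a finitely supported probability vector on the actions.

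**Strategies.** A range is a nonempty compact convex subset of $\mathcal Q$. Let $\mathcal F_t$ contain the system's private randomness and all actions, outcomes and experimenter's coins up to trial $t$. A *strategy in $U$* chooses an $\mathcal F_{t-1}$-measurable mechanism $\theta^t\in U$ for each trial $t$. The experimenter draws an action $a$ using the record and fresh coins. Given $\mathcal F_{t-1}$ and these coins, the outcome has law $\theta^t_a$. The notation $\Pr_\theta$ refers to the constant strategy $\theta$.

**Definition.** A *certificate* is a design together with a stopping time $\tau\in\{1,2,\dots,\infty\}$ at which it asserts the claim. It has *level $\alpha$* if $\Pr_\lambda(\tau<\infty)\le\alpha$ for all $\lambda\in H$. It has *robust level $\alpha$* if $\Pr(\tau<\infty)\le\alpha$ under every strategy in every range $V\subset H$. Singletons are ranges, so robust level implies level.

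**Finite outcomes.** If every $Y_a$ is finite, then $\mathcal Q$ is compact and an arbitrary falsifying set may be replaced by its closure. Indeed, $\lambda\mapsto\Pr_\lambda(\tau<\infty)$ is a sum, over finite records, of nonnegative continuous functions. It is therefore lower semicontinuous, and level $\alpha$ passes to the closure. The infimum in (1) is also unchanged, because $K_v(\theta,\cdot)$ is continuous with values in $[0,\infty]$. Thus the setting contains that of [1].

## Supplementary Note 2: Theorems and proofs

### 2.1 The price of a changing system

By compactness of $H$ and joint lower semicontinuity, $\theta\mapsto\min_{\lambda\in H}K_v(\theta,\lambda)$ is lower semicontinuous. Hence so is $D^*$, and both minima in (1) are attained.

**Theorem 1 (Price without stationarity).** *Let $U$ be a range.*

(i) *Blind spots. $D^*(U)=0$ if and only if $U$ meets $H$. In that case there is a constant strategy in $U$ under which every certificate of level $\alpha$ asserts the claim with probability at most $\alpha$.*

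(ii) *Price. If $D^*(U)>0$, every certificate of level $\alpha$ has $\sup_{\theta\in U}\mathbb E_\theta\tau\ge L/D^*(U)$.*

(iii) *Attainability. There are a design and a statistic, depending only on $H$, that give certificates $\tau_\alpha$ of robust level $\alpha$ with the following property. For every range $U$ and every $0<r<D^*(U)$ there is a constant $C$ such that*

$$
\Pr\bigl\{\tau_\alpha>L/r+C+C\log^{3/2}(1/\beta)\bigr\}\le\beta \tag{S1}
$$

*for all $\alpha,\beta\in(0,1)$ and all strategies in $U$. In particular, whenever $D^*(U)>0$,*

$$
\lim_{\alpha\to0}\ \sup_{\text{strategies in }U}\ \frac{\mathbb E\tau_\alpha}{\log(1/\alpha)}=\frac1{D^*(U)} .
$$

**(i) Blind spots.** If $\theta\in H$, then $D^*(\theta)=0$ and $\Pr_\theta(\tau<\infty)\le\alpha$. If $\theta\notin H$, the open sets $\{\lambda:\lambda_a\ne\theta_a\}$ cover $H$, so finitely many of them do. Let $v$ be uniform on the corresponding actions. Then $K_v(\theta,\cdot)$ is positive and lower semicontinuous on $H$, so $D^*(\theta)>0$. Since the minimum over $U$ is attained, (i) follows.

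**(ii) Price.** Let $\theta$ attain $D^*(U)$. We may assume that $\mathbb E_\theta\tau$ and $D^*(\theta)$ are finite. Let $n$ be the vector of expected counts and fix $0<s<L$. By (4), the open sets

$$
\Bigl\{\lambda:\sum_{a\in\mathcal A_0}n_a\mathrm{KL}(\theta_a\|\lambda_a)>s\Bigr\},\qquad \mathcal A_0\text{ finite},
$$

cover $H$. They increase with $\mathcal A_0$, so one of them covers $H$. Normalizing $n$ on that $\mathcal A_0$ gives an allocation, and hence $\mathbb E_\theta\tau\cdot D^*(\theta)\ge s$. Let $s\uparrow L$. ∎

Part (iii) occupies the next two sections.

### 2.2 The reservoir certificate

A *probe* $j$ draws an action from a fixed allocation, performs one trial and reports a *reading* in a finite set $Z_j$. The reading is a possibly randomized function of the action and the outcome. We require its law $T_j\theta$ under $\theta$ to be continuous in $\theta$; it is automatically affine. Under any strategy, the reading at trial $t$ has conditional law $T_j\theta^t$ given $\mathcal F_{t-1}$.

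For a law $p$ on $Z_j$ and a range $V$, put

$$
f_j(p,V)=\min_{\lambda\in V}\mathrm{KL}(p\|T_j\lambda)\in[0,\infty].
$$

This function is convex in $p$, because KL is jointly convex and $T_jV$ is convex.

Fix an infinite sequence of probes, with repetitions allowed. Set

$$
d_k=|Z_1|\sqrt k,\qquad m_k=\max\Bigl\{m:\sum_{j\le m}|Z_j|\le d_k\Bigr\},\qquad c_k=\sum_{i\le k}d_i\log(i^2+1).
$$

Then $1\le m_k\le d_k$, $m_k\uparrow\infty$ and $c_k=o(k^2)$.

Each probe has a *reservoir*, a nonnegative measure on $Z_j$ that starts at zero. Round $k=1,2,\dots$ has three steps.

1. *Fill.* For each $j\le m_k$ in turn, run probe $j$ and add a unit mass at its reading, until the reservoir has mass at least $k^2$. Let $n_{k,j}$ be the number of new readings and $\hat p_{k,j}$ their empirical law. Let $p_{k,j}$ be the normalized content of the reservoir.

2. *Test.* Assert the claim if $\inf_{V\subset H}S_k(V)\ge L+c_k$, where the infimum is over ranges and
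$$
S_k(V)=\sum_{i\le k}\sum_{j\le m_i}n_{i,j}\,f_j(\hat p_{i,j},V).
$$

3. *Drain.* Choose a probability vector $w_k$ on $\{1,\dots,m_k\}$, as a function of the contents $(p_{k,j})_j$. Remove the measure $k^2w_{k,j}\,p_{k,j}$ from reservoir $j$.

The probes and the draining rule are specified later. Only finitely many sequences of readings are possible up to a given round, so every rule is measurable. For the analysis, the design continues after the assertion.

By induction, each of the first $m_k$ reservoirs has mass in $[k^2,k^2+1)$ after the filling in round $k$. The numbers $n_{k,j}$ are known when the round starts and satisfy $1\le n_{k,j}\le k^2$. The number of trials equals the mass drained plus the mass stored. With $s_k=\sum_{i\le k}i^2$, the number of trials through round $k$ is therefore at most

$$
t_k=s_k+d_k(k^2+1),\qquad\text{and}\qquad t_{k+1}/s_k\to1. \tag{S2}
$$

**Lemma 2 (Little evidence accrues against the true range).** *Under any strategy in a range $V$, the variable $G_V=\sup_{k\ge0}\{S_k(V)-c_k\}$ satisfies $\Pr(G_V\ge u)\le e^{-u}$ for all $u>0$.*

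*Proof.* Condition on the past before a batch of $n$ readings of probe $j$, and fix a possible empirical law $p$. We claim that

$$
\Pr(\hat p=p)\le e^{-nf_j(p,V)}. \tag{S3}
$$

The convex set $T_jV$ has a member whose support contains the supports of all the others. If $f_j(p,V)=\infty$, then $p$ charges a symbol outside this support, and the probability is zero.

Otherwise let $\mu^*\in T_jV$ attain the minimum. Put $e(z)=p(z)/\mu^*(z)$ on the support of $p$ and $e(z)=0$ elsewhere; this is the reverse-information-projection bet [22]. For $\mu\in T_jV$, the derivative of $\mathrm{KL}(p\|(1-s)\mu^*+s\mu)$ at $s=0$ is nonnegative, which says that $\sum_z\mu(z)e(z)\le1$. Each reading has its conditional law in $T_jV$, so the product of $e$ over the batch has mean at most one. On $\{\hat p=p\}$ that product equals $e^{nf_j(p,V)}$. This proves (S3).

There are at most $(n+1)^{|Z_j|}$ empirical laws, so $e^{nf_j(\hat p,V)}$ has conditional mean at most $(n+1)^{|Z_j|}$. Over round $k$ these bounds multiply to at most $(k^2+1)^{d_k}$. Thus $\exp\{S_k(V)-c_k\}$ is a nonnegative supermartingale starting at one, and Ville's inequality completes the proof. ∎

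*Level.* Under a strategy in a range $V\subset H$, an assertion implies $G_V\ge L$. The certificate therefore has robust level $\alpha$, for all probes and all draining rules.

**Lemma 3 (Evidence collected covers evidence drained).** *For every record, every range $V$ and every $k\ge1$,*

$$
S_k(V)\ \ge\ \sum_{i<k}i^2\sum_{j\le m_i}w_{i,j}f_j(p_{i,j},V)\ +\ k^2\sum_{j\le m_k}f_j(p_{k,j},V). \tag{S4}
$$

*In particular,*

$$
S_k(V)\ \ge\ \sum_{i\le k}i^2\sum_{j\le m_i}w_{i,j}f_j(p_{i,j},V). \tag{S5}
$$

*Proof.* This is the convexity argument of [11]. For a measure $\nu$ on $Z_j$ of mass $|\nu|$, put $\Phi(\nu)=|\nu|f_j(\nu/|\nu|,V)$, with $\Phi(0)=0$. The function $\Phi$ is positively homogeneous and, by convexity, subadditive.

Consider the sum of $\Phi$ of reservoir $j$ and $\Phi$ of each portion drained from it so far. Filling in round $i$ raises this sum by at most $n_{i,j}f_j(\hat p_{i,j},V)$. Draining leaves it unchanged, because it splits a measure into two multiples of itself. Summing over $j$ after the filling in round $k$ gives (S4). Then (S5) follows from $w_{k,j}\le1$. ∎

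### 2.3 One design attains the price of every range

**Probes.** Fix a metric and a dense sequence $(o_l)$ in each $Y_a$. List the functions

$$
o\mapsto\tfrac14+\min\{\tfrac12,\mathrm{dist}(o,o_l)\}
$$

as $g_{a,1},g_{a,2},\dots$, so that each occurs infinitely often. Given an outcome $o$ of action $a$, generate independent bits with means $g_{a,1}(o),g_{a,2}(o),\dots$. Let $\theta_a^{(n)}$ be the law of the first $n$ bits when $o\sim\theta_a$. It is continuous and affine in $\theta_a$, and all its probabilities are at least $4^{-n}$. Hence

$$
K_{v,n}(\theta,\lambda)=\sum_av_a\,\mathrm{KL}\bigl(\theta_a^{(n)}\|\lambda_a^{(n)}\bigr)
$$

is bounded, continuous and jointly convex in $(\theta,\lambda)$.

By the strong law of large numbers, the infinite sequence of bits almost surely determines all the truncated distances, and so determines $o$. Data processing in both directions shows that the infinite sequences have divergence $\mathrm{KL}(\theta_a\|\lambda_a)$. Therefore

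$$
K_{v,n}(\theta,\lambda)\uparrow K_v(\theta,\lambda)\qquad(n\to\infty). \tag{S6}
$$

The probe $j=(v,n)$ draws $a\sim v$ and reports $a$ together with the first $n$ bits. Thus $Z_j=\mathrm{supp}(v)\times\{0,1\}^n$ and $\mathrm{KL}(T_j\theta\|T_j\lambda)=K_{v,n}(\theta,\lambda)$. We enumerate all such probes with rational $v$.

**Draining rule.** Let $w_k$ attain

$$
\Psi_k=\max_w\ \inf_{V\subset H}\ \sum_{j\le m_k}w_jf_j(p_{k,j},V).
$$

The maximum exists because each $f_j$ is bounded. Neither the probes nor the rule involve $U$ or $\alpha$.

Different reservoirs may reflect different mechanisms of $U$. The next lemma shows that the system gains nothing from this.

**Lemma 4 (Contents near the range are worth its full distance).** *Let $U$ be a range and $0<r'<D^*(U)$. There are a finite set $J$ of probes and $\delta>0$ with the following property. Whenever $f_j(p_j,U)\le\delta$ for all $j\in J$, some probability vector $w$ on $J$ satisfies $\sum_jw_jf_j(p_j,V)\ge r'$ for every range $V\subset H$.*

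*Proof.* Fix $r'<r_2<r_1<D^*(U)$.

*Finitely many actions and bits suffice.* For $\theta\in U$, choose $v$ with $K_v(\theta,\cdot)>r_1$ on $H$. By (S6), the increasing open sets $\{\lambda:K_{v,n}(\theta,\lambda)>r_1\}$ cover $H$, so one of them does. For that $n$, the continuous function $\theta'\mapsto\min_{\lambda\in H}K_{v,n}(\theta',\lambda)$ exceeds $r_1$ on a neighborhood of $\theta$. Finitely many of these neighborhoods cover $U$. Taking the union $\mathcal A_0$ of the corresponding supports and the largest $n$, we obtain

$$
\max_{v\text{ on }\mathcal A_0}\ \min_{\lambda\in H}K_{v,n}(\theta,\lambda)\ge r_1\qquad\text{for all }\theta\in U. \tag{S7}
$$

*Choice of $J$ and $\delta$.* Choose $N$ with $(1-|\mathcal A_0|/N)r_1\ge r_2$. Let $J$ consist of the probes $(v,n)$ with $v$ supported in $\mathcal A_0$ and $Nv$ integral. For $j\in J$, every probability of $T_j\lambda$ is at least $4^{-n}/N$. The functions $p\mapsto\mathrm{KL}(p\|T_j\lambda)$ are therefore uniformly equicontinuous. By Pinsker's inequality there is $\delta>0$ such that $f_j(p_j,U)\le\delta$ implies, for some $\vartheta^j\in U$,

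$$
f_j(p_j,V)\ge f_j(T_j\vartheta^j,V)-(r_2-r')\qquad\text{for all ranges }V. \tag{S8}
$$

*One probe answers each mixture of falsifying ranges.* Take ranges $V_1,\dots,V_I\subset H$ and a probability vector $\pi$. For allocations $v$ on $\mathcal A_0$ and $\theta\in U$, put

$$
F(v,\theta)=\sum_i\pi_i\min_{\lambda\in V_i}K_{v,n}(\theta,\lambda).
$$

This function is continuous and concave in $v$. It is convex in $\theta$ because each $V_i$ is convex. By (S7), $\max_vF(v,\theta)\ge r_1$ for all $\theta\in U$. The minimax theorem gives one $v$ with $F(v,\theta)\ge r_1$ for all $\theta\in U$. Its rounding $v'\ge(1-|\mathcal A_0|/N)v$ has $F(v',\theta)\ge r_2$ on $U$. For the probe $j=(v',n)$, (S8) now gives

$$
\sum_i\pi_if_j(p_j,V_i)\ge F(v',\vartheta^j)-(r_2-r')\ge r'.
$$

So every convex combination of the vectors $(f_j(p_j,V))_{j\in J}$, $V\subset H$, has a coordinate at least $r'$. Separation gives $w$. ∎

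**Proof of Theorem 1(iii).** The level was established in Section 2.2.

*Rate.* Fix $r<r'<D^*(U)$ and take $J$ and $\delta$ from Lemma 4. Choose $k_0$ so that, for $k\ge k_0$, the first $m_k$ probes include $J$ and $c_k\le\delta k^2/2$. Under any strategy in $U$, the variable $G=G_U\ge0$ is almost surely finite by Lemma 2. Put

$$
k_1=\max\bigl\{k_0,\lceil\sqrt{2G/\delta}\,\rceil\bigr\}.
$$

For $k\ge k_1$, (S4) applied to $U$ gives

$$
\sum_{j\le m_k}f_j(p_{k,j},U)\le\frac{S_k(U)}{k^2}\le\frac{c_k+G}{k^2}\le\delta. \tag{S9}
$$

Lemma 4 then gives $\Psi_k\ge r'$. By (S5),

$$
\inf_{V\subset H}S_k(V)\ge r'(s_k-s_{k_1})\qquad\text{for all }k.
$$

If the test fails in round $k$, or if $k=0$, it follows that

$$
r's_k-c_k\le L+r's_{k_1}.
$$

The left side tends to infinity, so the test eventually succeeds. By (S2) there is a constant $C_1$ with $r\,t_{k+1}\le r's_k-c_k+C_1$ for all $k\ge0$. Applying both inequalities to the round before the first success yields

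$$
\tau_\alpha\le\frac{L+r's_{k_1}+C_1}{r}\le\frac Lr+C(1+G^{3/2}),
$$

because $s_{k_1}\le k_1^3$. The constant $C$ depends on neither $\alpha$ nor the strategy.

Lemma 2 now gives (S1), and bounds $\mathbb EG^{3/2}$ uniformly over strategies. Letting $\alpha\to0$ and then $r\uparrow D^*(U)$ gives the upper limit. Part (ii) gives the matching lower limit. ∎

### 2.4 Choosing among several answers

**Corollary 5 (Identification under drift).** *Let $H_1,\dots,H_I$ be nonempty compact sets, where $H_l$ falsifies answer $l$. One procedure has the following properties for every $i$ and every range $U\subset\bigcap_{l\ne i}H_l$. Under any strategy in $U$, it reports an answer other than $i$ with probability at most $\alpha$. Its stopping time satisfies (S1), with $D^*(U)$ computed for $H_i$.*

*Proof.* Let $\Psi_k^l$ be the value of $\Psi_k$ for $H_l$. Drain with the vector that attains $\max_l\Psi_k^l$, and report $l$ as soon as the test for $H_l$ succeeds. Reporting $l\ne i$ implies $G_U\ge L$, because $U\subset H_l$.

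In the proof of Theorem 1(iii), decrease $\delta$ so that $\delta<r'$. For $k\ge k_1$ and $l\ne i$, (S9) gives $\Psi_k^l\le\delta<r'\le\Psi_k^i$. From round $k_1$ on, the procedure therefore drains by the rule for $H_i$, and the rest of that proof applies. ∎

For finitely many arms with rewards in $\{0,1\}$, or in $[0,1]$, let $H_l$ be the set where some other arm has mean at least that of arm $l$. The mechanisms for which arm $i$ has a largest mean form a range contained in every $H_l$ with $l\ne i$. This gives correctness under all drift that preserves the best arm. For $U=\{\theta\}$ with a unique best arm, the constant $1/D^*(\theta)$ is the characteristic time in the lower bound of [3].

### 2.5 A moving witness defeats tracking

Let there be $m$ Bernoulli actions, with $H=[0,c]^m$ and $0<c<1$. Fix $0\le\ell\le c<h\le1$. Let $U$ be the convex hull of the $m$ mechanisms that have one mean equal to $h$ and the others equal to $\ell$. Write $\mathrm{kl}^+(\mu,c)=\mathrm{kl}(\mu,c)\mathbf 1\{\mu>c\}$.

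**Proposition 6 (Moving witness).**

(i) *$D^*(U)=\mathrm{kl}^+(\bar\mu,c)$, where $\bar\mu=\ell+(h-\ell)/m$.*

(ii) *Let $m\ge2$. If a certificate of level $\alpha$ chooses its actions deterministically from the record, then under some strategy in $U$ it asserts the claim with probability at most $\alpha$.*

(iii) *Let $m=2$, $\ell=0$, $h=1$ and $c=1/3$, so that $D^*(U)=\frac12\log\frac98$. Under some strategy in $U$, the direct certificate of [1] with its tracking design has infinite expected cost for every $\alpha\le1/2$.*

*Proof.* (i) We have $\min_{\lambda\in H}K_v(\theta,\lambda)=\sum_av_a\mathrm{kl}^+(\theta_a,c)$, so $D^*(\theta)=\mathrm{kl}^+(\max_a\theta_a,c)$. The coordinates of every $\theta\in U$ average to $\bar\mu$, and at the center of $U$ they are all equal.

(ii) The system predicts the next action and gives it mean $\ell$. The record then has the same law as under $(\ell,\dots,\ell)\in H$.

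(iii) Suppose that action $a$ has $b_a$ successes in $N_a$ queries. The tracking design estimates its mean by $(b_a+1)/(N_a+2)$ and takes the optimal allocation of smallest Euclidean norm for these estimates. After $t$ trials it mixes in the uniform allocation with weight $(t+1)^{-1/4}$.

Put $X_a=3b_a+1-N_a$. The estimate exceeds $1/3$ exactly when $X_a>0$. Each $X_a$ starts at 1, gains 2 with a success and loses 1 with a failure. Let the system play $(1,0)$ when $X_1=0$ and $(0,1)$ otherwise. Then queries of action 1 move $X_1$ around the cycle $1\to0\to2\to1$.

For $t\ge10^4$, and as long as $X_2\le0$, the process $M=2^{X_2}(4+X_1)$ is a supermartingale:

- If $X_1=0$, the allocation is uniform. The next value of $M$ is $6\cdot2^{X_2}$ or $2\cdot2^{X_2}$, with equal probabilities.
- If $X_1\in\{1,2\}$, action 2 has probability $\eta\le1/20$. The next value has mean $2^{X_2}\{3+X_1+\eta(13+3X_1)\}\le M$.

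With positive probability the first query goes to action 1 and the next $10^4$ go to action 2. All of them fail, after which $X_2<0$ and $M\le4$. Since $X_2>0$ requires $M\ge8$, Ville's inequality shows that $X_2\le0$ forever after, with conditional probability at least $1/2$.

On this event, $b_1\le(N_1+1)/3$ and $b_2\le N_2/3$ at all times. The direct statistic divides a mixture likelihood by the largest likelihood over $H$, so it is at most

$$
\exp\Bigl\{\sum_{a:N_a>0}N_a\,\mathrm{kl}^+(b_a/N_a,1/3)\Bigr\}\le e^{1/2}<2.
$$

Here we used $\mathrm{kl}(\mu,c)\le(\mu-c)^2/\{c(1-c)\}$. The statistic never reaches $1/\alpha$, so the claim is never asserted. ∎

### 2.6 Which budgets can be guaranteed

In this section the actions and outcomes are finite, and $H$ contains a mechanism of full support. A *price list* is any set of triples $(U,x,y)$, where $U$ is a range and $x,y>0$.

A family $(\tau_\alpha)$ *honors* the list for a class of strategies if the following holds for each triple and each $\varepsilon>0$. For all sufficiently small $\alpha$,

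$$
\Pr\bigl\{\tau_\alpha>(1+\varepsilon)\bigl(xL+y\log(1/\beta)\bigr)\bigr\}\le\beta
$$

for every $\beta\in(0,1)$ and every strategy in $U$ of that class.

**Theorem 7 (Guaranteed budgets).** *For any price list, the following are equivalent.*

(a) *Some certificates of level $\alpha$ honor the list for constant strategies.*

(b) *For every $q\in\mathcal Q$ there is an allocation $v$ such that $xK_v(q,\lambda)+yK_v(q,\theta)\ge1$ for all triples $(U,x,y)$, all $\theta\in U$ and all $\lambda\in H$ with $q_a\ll\theta_a$ and $q_a\ll\lambda_a$ for every $a$.*

(c) *Some certificates of robust level $\alpha$ honor the list for all strategies.*

*Proof.* Clearly (c) implies (a). By separation, (b) is equivalent to the following condition. For any finitely many triples $(U_i,x_i,y_i)$ of the list, with repetitions allowed, any $\theta^i\in U_i$ and $\lambda^i\in H$, any positive weights $\pi_i$ summing to one and any $q$,

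$$
\max_a\sum_i\pi_i\bigl\{x_i\mathrm{KL}(q_a\|\lambda^i_a)+y_i\mathrm{KL}(q_a\|\theta^i_a)\bigr\}\ge1. \tag{S10}
$$

Collections with an infinite divergence satisfy (S10) automatically.

*Necessity: (a) implies (S10).* Suppose that the left side of (S10) is $\kappa<1$. Choose $\varepsilon>0$ with $\rho=(1+\varepsilon)^{-2}>\kappa$. For small $\alpha$, the variable $X=\{\tau_\alpha/(1+\varepsilon)-x_iL\}/y_i$ satisfies $\Pr_{\theta^i}(X>u)\le e^{-u}$ for all $u>0$. Hence $\mathbb E_{\theta^i}e^{X/(1+\varepsilon)}\le1+1/\varepsilon$. For $\alpha$ small enough, and for every $i$,

$$
\log\mathbb E_{\theta^i}e^{\rho\tau_\alpha/y_i}\le\frac{x_iL}{(1+\varepsilon)y_i}+\log(1+1/\varepsilon)\le\frac{x_iL}{y_i}.
$$

Fix such an $\alpha$. Let $\sigma=\tau_\alpha\wedge B$, and let $n$ be its expected counts under $q$. By (3), $y_iK_n(q,\theta^i)\ge\rho\,\mathbb E_q\sigma-x_iL$. Averaging over $i$ and using the definition of $\kappa$ gives

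$$
(\rho-\kappa)\,\mathbb E_q\sigma\le\sum_i\pi_ix_i\{L-K_n(q,\lambda^i)\}.
$$

The right side is bounded above uniformly in $B$, so $\mathbb E_q\tau_\alpha<\infty$. By (4), its limit as $B\to\infty$ is then nonpositive. This contradicts $\tau_\alpha\ge1$.

*Sufficiency: (S10) implies (c).* Use the reservoir certificate with one probe for each rational allocation $v$. The probe reports the action and the outcome, so $T_v\theta(a,o)=v_a\theta_a(o)$.

Let $A$ be the number of actions, and let $\varepsilon_0>0$ be the least probability of a fixed full-support member of $H$. Applying (S10) to this member and to a single triple, with $q=\theta$, shows that $1/x\le\log(1/\varepsilon_0)$ throughout the list.

Fix finitely many triples $(U_i,x_i,y_i)$, ranges $V_i\subset H$ and positive weights $\pi_i$ summing to one. Put $W=\sum_i\pi_i(x_i+y_i)$, so that $e^{1/W}\le1/\varepsilon_0$. For $\omega=(\theta^i,\lambda^i)_i\in\prod_i(U_i\times V_i)$, define

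$$
h_a(\omega)=\sum_o\prod_i\lambda^i_a(o)^{\pi_ix_i/W}\,\theta^i_a(o)^{\pi_iy_i/W}.
$$

The exponents sum to one, so $h_a$ is continuous, concave and at most one. We use the Gibbs identity

$$
\min_p\sum_lu_l\,\mathrm{KL}(p\|\mu_l)=-W\log\sum_z\prod_l\mu_l(z)^{u_l/W},\qquad u_l>0,\quad\sum_lu_l=W. \tag{S11}
$$

Taking each $q_a$ in (S10) to be the minimizer in (S11) gives $\min_ah_a(\omega)\le e^{-1/W}$ for every $\omega$. By the minimax theorem, one allocation $v$ has $\sum_av_ah_a(\omega)\le e^{-1/W}$ for all $\omega$.

Round $v$ to $v'$ with denominator $N$, and put $\eta=A/N$. Using $h_a\le1$ and $e^s-1\le se^s$,

$$
\sum_av'_ah_a(\omega)\le(1-\eta)e^{-1/W}+\eta\le e^{-1/W}\Bigl(1+\frac{\eta}{W\varepsilon_0}\Bigr)\le\exp\Bigl\{-\frac{1-\eta/\varepsilon_0}{W}\Bigr\}.
$$

Now apply (S11) to the laws $T_{v'}\lambda^i$ and $T_{v'}\theta^i$, and minimize over $\omega$. For every law $p$ of the reading,

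$$
\sum_i\pi_i\{x_if_{v'}(p,V_i)+y_if_{v'}(p,U_i)\}\ge1-\frac{A}{N\varepsilon_0}. \tag{S12}
$$

*Draining rule.* In round $k$, each triple of the list and each range $V\subset H$ give a vector

$$
\bigl(xf_j(p_{k,j},V)+yf_j(p_{k,j},U)\bigr)_{j\le m_k}.
$$

Suppose that the first $m_k$ probes include all allocations with denominator $N$. Then (S12) and separation give a probability vector whose inner product with each of the finite vectors above is at least $1-A/(N\varepsilon_0)$. Mixing in the uniform vector with weight $1/k$ takes care of those with an infinite coordinate. As $k$ grows, $N$ can be taken to infinity. We obtain a draining rule and deterministic numbers $\eta_k\to0$ such that

$$
\sum_jw_{k,j}\{xf_j(p_{k,j},V)+yf_j(p_{k,j},U)\}\ge1-\eta_k
$$

for all records, all triples and all ranges $V\subset H$.

*Rate.* By (S5), $xS_k(V)+yS_k(U)\ge\sum_{i\le k}i^2(1-\eta_i)$ for every range $V\subset H$. If the test fails in round $k$, then

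$$
\sum_{i\le k}i^2(1-\eta_i)-(x+y)c_k\le xL+yG_U.
$$

The left side is $\{1-o(1)\}t_{k+1}$. As in Section 2.3, it follows that

$$
\tau_\alpha\le(1+\varepsilon/2)(xL+yG_U)+C,
$$

with $C$ independent of $\alpha$ and of the strategy. For small $\alpha$ we have $C\le\varepsilon xL/2$, and Lemma 2 gives (c). ∎

Every $x>1/D^*(U)$ can be promised with some finite $y$. On the open set $\{q:D^*(q)>1/x\}$, which contains $U$, the first term in (b) suffices. Off that set, Pinsker's inequality bounds $K_v(q,\theta)$ away from zero for uniform $v$ and all $\theta\in U$, so the second term suffices when $y$ is large.

### 2.7 What is borrowed and what is added

| Result | Earlier work used | Added here |
|---|---|---|
| Lower bounds (Theorem 1(i), (ii)) | change of measure [1, 2, 20] | only the compactness step for countably many actions |
| Robust level (Lemma 2) | adversarial testing and reverse projections [6, 22]; minimizing over the null [23] | the penalty for the batch schedule |
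| Attainment (Theorem 1(iii), Corollary 5) | stored averages [11]; the idea of opportunistic approachability [14, 15] | reservoirs for randomized probes; one design optimal for every range, with nonconvex nulls and adaptation on both sides |
| Moving witness (Proposition 6) | the distance of an existential claim [1] | its price under change, and the failure of tracking |
| Budgets (Theorem 7) | error exponents for simple hypotheses [10, 17] | the exact condition for any price list, and its equality for fixed and changing systems |
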